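# Formation Control with Unknown Directions: Critical Angles for Anonymous Agents with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Misaligned sensing is usually analyzed for one given control law. This paper asks how much unknown, time-varying misalignment *any* law can tolerate on switching neighbor-shared graphs of arbitrary size. The agents are synchronous, noise-free integrators in $\mathbb R^d$, $d\ge2$. They run the same deterministic law, without identifiers or communication, and their memory is unrestricted. If each neighbor is sensed separately, the critical angle is $\pi/2$. In the plane, the whole range $(-\pi/2,\pi/2]$ can then be tolerated, but its closure cannot. If only a sum with unknown, time-varying nonnegative coefficients is sensed, the critical angle is $\arcsin(1/d)$. Above it, a single finite team has an initial state from which no law can guarantee the formation. Below it, a static law converges exponentially, even with sufficiently small negative coefficients. A four-agent example also shows that a convergence theorem of Li, Tang, Fan and Huang does not hold as stated.

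**Index Terms**—Unknown direction, formation control, anonymous agents, switching graph, polytope

## I. Introduction

Formation control asks a team of agents to reach a prescribed shape from local measurements. In the displacement-based method [2], these measurements are relative positions, and their use presumes aligned coordinate frames. A drifting compass breaks this presumption, since it rotates everything that the agent senses by an unknown angle.

The effect is well understood for symmetric interactions. On a fixed connected undirected graph, the continuous-time linear protocol tolerates constant planar angles in $(-\pi/2,\pi/2)$ [3], [4]. Robots that all see one another through inaccurate sensors were studied in [5], and $\pi/2$ is the exact limit when each observation is rotated as a whole [6]. Guarantees for directed interactions are weaker. For example, the result on cyclic pursuit in [7] allows an angle of order $1/N$ for $N$ agents.

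Li, Tang, Fan and Huang [1] proposed a more demanding setting. Each angle varies arbitrarily in $(-\pi/2,\pi/2]$, and the graph is directed, signed and switching. Any two agents are required to share a cooperative neighbor. Theorem 1 of [1] states that the linear protocol converges in this setting, but Section IV gives a counterexample. This raises a question: is the linear protocol at fault, or is the task impossible for every protocol?

A Lyapunov argument for a particular law cannot answer this question, because an agent with memory may adapt its gains or move in order to learn about its neighbors. The answer turns out to depend on whether the individual measurements of [1] are available, or only their weighted sum. The contributions, for the anonymous and noise-free model of Section II, are as follows.

1) With separate measurements, the full half-open range of [1] is attainable. Compared with [3], [4], [6], the graph may be directed and may change at every step. The protocol uses memory and exact lengths.

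2) With the weighted sum, no protocol works for all team sizes beyond $\arcsin(1/d)$, which is $\pi/6$ in the plane. No continuity, stability or finite-memory assumption is made. Protocols that are odd in their measurements tolerate no positive angle.

3) The second bound is sharp. For every smaller angle, a static law admits a contractive polytope, with a rate independent of $N$. This includes rotations in $\mathrm{SO}(3)$, which were left for future work in [1].

Several ingredients come from earlier work. Localization from distances during a known motion appears in [8], [9], with coordinated roles or distinct probing frequencies. Comparing agents with equal histories is a standard method for anonymous networks [10], [11]. Enclosing simplices are used as set-valued Lyapunov functions in [12, Example 3], and enclosing boxes in [13].

Section II formulates the problem, and Section III gives the main results. Sections IV and V contain the example and the conclusion. The lemmas are proved in Section VI.

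*Notation*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm, and $x_+=\max\{x,0\}$. The vectors $e_1,e_2$ are the first two coordinate vectors, and $\succeq$ is the semidefinite order. The angle of $R\in\mathrm{SO}(d)$ is $\max_{x\ne0}\angle(x,Rx)$. The set of rotations with angle at most $\theta$ is $\mathcal R_\theta$.

## II. Preliminaries and Problem Formulation

### A. Some preliminaries

A signed graph on $N\ge3$ agents is given by coefficients $a^{ij}$ with $a^{ii}=0$. Agent $j$ is a neighbor of $i$ if $a^{ij}\neq0$, and a cooperative neighbor if $a^{ij}>0$. Following [1], the graph is *admissible* with parameters $\alpha\in(0,1/2]$ and $\beta\ge0$ if:

1. every positive coefficient is at least $\alpha$;
2. in each row, the positive coefficients sum to at most $1-\alpha$, and the negative ones to at least $-\beta$;
3. the graph is *neighbor shared*, that is, any two agents have a common cooperative neighbor.

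A set $\mathcal R\subset\mathrm{SO}(d)$ is *pointed* if $0\notin\operatorname{conv}(\mathcal R\xi)$ for every $\xi\ne0$. The rotations with angle less than $\pi/2$ form a pointed set, since $\langle R\xi,\xi\rangle>0$. So do the planar rotations through angles in $(-\pi/2,\pi/2]$, since $\langle R\xi,\xi\rangle\ge0$ with equality for only one rotation.

For points $x^1,\dots,x^N$, an *outer normal at $x^i$* is a unit vector $n$ with $\langle n,x^j-x^i\rangle\le0$ for all $j$. A finitely supported probability distribution on unit vectors is *balanced* if its mean is zero. Its *moment* is the matrix $\mathbb E[nn^T]$.

### B. Problem formulation

Let $\varepsilon^i_k\in\mathbb R^d$ be the position of agent $i$ at time $t_k$ minus its desired position. As in [1], the control acts in the global frame and the measurements are rotated:
$$\varepsilon^i_{k+1}=\varepsilon^i_k+h_ku^i_k,\qquad \xi^{ji}_k=(R^i_k)^T(\varepsilon^j_k-\varepsilon^i_k).\tag{1}$$
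The intervals $h_k=t_{k+1}-t_k\in(0,1/2]$ are known, and $t_k\to\infty$. The rotations and the coefficients $a^{ij}_k$ are unknown and may change at every step. The formation error is
$$D(\varepsilon)=\max_{i,j}|\varepsilon^i-\varepsilon^j|.$$

Two sensing modes are considered. Under *separate sensing*, the observation $o^i_k$ is the unlabeled set $\{\xi^{ji}_k:a^{ij}_k\ne0\}$. Under *summed sensing*, it is the vector
$$w^i_k=\sum_ja^{ij}_k\xi^{ji}_k=(R^i_k)^Ty^i_k,\qquad y^i_k=\sum_ja^{ij}_k(\varepsilon^j_k-\varepsilon^i_k).\tag{2}$$
A *protocol* is any sequence of maps $f_k$, common to all agents, with
$$u^i_k=f_k(o^i_0,\dots,o^i_k).\tag{3}$$

A protocol *tolerates* $\mathcal R$ if $D(\varepsilon_k)\to0$ for all $N$ and $\alpha$, all initial states, all sequences of admissible graphs with $\beta=0$, and all $R^i_k\in\mathcal R$. The *critical angle* of a sensing mode is the supremum of those $\theta$ for which some protocol tolerates $\mathcal R_\theta$.

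*Remark 1.* The law of [1] is $u^i_k=w^i_k$. The class (3) also contains observers, adaptive gains, common dither signals and discontinuous logic. It excludes private random bits and identifiers. In particular, the desired position of an agent enters only through (1) and does not serve as its name.

## III. Formation Control with Unknown Directions and Arbitrary Protocols

The first two subsections prepare the tools for separate and summed sensing, respectively. The third determines both critical angles.

### A. Technical analysis of a probing motion

Fix a pointed set $\mathcal R$, an amplitude $\rho>0$ and an integer $\bar N\ge3$. Put $K=d\bar N^2$ and $T=\bar N^2K$. Time is divided into rounds $r=0,1,\dots$, each consisting of $T$ sampling instants $\tau=0,\dots,T-1$.

The set of finite observation histories has the cardinality of the continuum. Fix an injection of it into $[0,1]$. In round $r$, agent $i$ proceeds as follows.

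1. Its *label* $\lambda^i$ is the image of its history before the round. Its *base* $b^i$ is the value of $\varepsilon^i$ at $\tau=0$.
2. At instant $\tau$, it occupies $b^i+\lambda^i\gamma(\tau)$, where
$$\gamma(\tau)=\frac{\rho2^{-r}}{\sqrt d}\big(\tau/T,(\tau/T)^2,\dots,(\tau/T)^d\big).$$
3. It *accepts* a pair $(z,\mu)\in\mathbb R^d\times(\mathbb R\setminus\{0\})$ if, at more than $K$ instants, its observation contains a vector $\xi$ with $z+\mu\gamma(\tau)\in\mathcal R\xi$.
4. It forms the set $Z^i$ consisting of $0$ and the first components of the accepted pairs. If $\bar N$ or more pairs are accepted, it takes $Z^i=\{0\}$ instead. Its next base is the mean of the points in $b^i+Z^i$.

The agent needs only the differences between its successive positions, so this protocol has the form (3).

**Lemma 1.** If $\bar N\ge N$, every pair accepted by agent $i$ equals $(b^j-b^i,\lambda^j-\lambda^i)$ for some $j\ne i$.

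*Proof:* See Appendix A. ∎

Agents with equal labels move together, so probing does not locate them relative to one another. Partition the agents into classes with equal histories, and call a round *quiet* if no class splits during it. Classes never merge. Hence at most $N-1$ rounds fail to be quiet.

**Lemma 2.** Suppose that $\bar N\ge N$, the graphs are neighbor shared, and the round is quiet. For any two agents $p,q$, some base $b^j$ belongs to both $b^p+Z^p$ and $b^q+Z^q$.

*Proof:* See Appendix B. ∎

*Remark 2.* The distances determine a relative position up to sign, and the rotated direction selects the sign. The construction uses exact lengths and unbounded precision. It establishes solvability, and no robustness to noise is claimed for it.

### B. Technical analysis of several polytopes

First let $0\le\theta<\arcsin(1/d)$, and put $\sigma=(1/d-\sin\theta)/2\in(0,1/4]$. Let $\nu_0,\dots,\nu_d$ be the unit vertices of a regular simplex, so that $\sum_j\nu_j=0$ and $\langle\nu_j,\nu_l\rangle=-1/d$ for $j\neq l$. Define
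$$f(w)=\sum_{j=0}^d\phi_j\nu_j,\qquad \phi_j=\big(\langle w,\nu_j\rangle-(1/d-\sigma)|w|\big)_+.\tag{4}$$

For $1\le l\le d$, put $m_{l0}=\nu_0-\sigma\nu_l$ and $m_{ll}=(1+\sigma)\nu_l$, and put $m_{lj}=\nu_j$ for the other indices $j$. Then $\sum_jm_{lj}=0$ and $\sum_j|m_{lj}|\le2d$. With $H(m)=\max_i\langle m,\varepsilon^i\rangle$, set
$$V_0=\sum_jH(\nu_j),\qquad V_l=\sum_jH(m_{lj}),\qquad V=\max_{1\le l\le d}V_l.$$
These functions are invariant under common translations.

**Lemma 3.** Let $w=R^Ty$ with $R\in\mathcal R_\theta$. For each $m=m_{lj}$, there is $\lambda\in\{\sigma/(2d),2\}$ such that $\langle f(w),m\rangle\le\lambda\langle y,m\rangle$.

**Lemma 4.** One has $D/2\le V_0\le(1-\sigma/(2d))V$ and $V\le2dD$.

*Proofs:* See Appendix C. ∎

For larger angles, the aim is to construct groups whose members can be given identical measurements, wherever the groups move. The obstacle is a group that lies on the boundary of the team in too many directions. The next two lemmas show how to exclude it.

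**Lemma 5.** Let $1/d<s<1$, and let $S$ be a compact set of unit vectors. Suppose that every unit vector $w$ satisfies $\langle w,n\rangle\ge s$ for some $n\in S$. Then two balanced distributions on $S$ have moments at distance at least $s^2(s-1/d)$.

*Proof:* See Appendix D. ∎

**Lemma 6.** For every $\delta>0$, there are finitely many finite nonempty sets $G_a=-G_a\subset\mathbb R^d\setminus\{0\}$ with the following property. Given any translations $v_a$, let $S_a$ be the set of unit vectors $n$ for which $\langle n,\cdot\rangle$ attains its maximum over $\bigcup_b(v_b+G_b)$ on $v_a+G_a$. Then any two balanced distributions on the same $S_a$ have moments at distance less than $\delta$.

*Proof:* See Appendix E. ∎

The last lemma turns information on outer normals into admissible coefficients.

**Lemma 7.** Let $0<\theta<\pi/2$. Fix a partition of the agents into groups and a compact set $\Omega$ of configurations. Suppose that, in each configuration, each group has a unit vector $w$ such that
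$$\langle w,n\rangle<\sin\theta\quad\text{for every outer normal }n\text{ at a member of the group}.\tag{5}$$
Then there is $\alpha\in(0,1/2]$ with the following property. For every translate of a positive multiple of a configuration in $\Omega$, one can choose coefficients and rotations so that the measurement (2) is the same throughout each group. The rotations lie in $\mathcal R_\theta$, all $a^{ij}$ with $i\ne j$ are at least $\alpha$, and the row sums are at most $1/2$.

*Proof:* See Appendix F. ∎

### C. The convergence of formation control and its limits

**Theorem 1.** Under separate sensing, every pointed set $\mathcal R$ is tolerated by some protocol. If a bound $\bar N\ge N$ is known, the protocol of Section III-A satisfies
$$D(\varepsilon_k)\le(1-1/N)^{r-N+1}D(\varepsilon_0)+\rho2^{-r}\tag{6}$$
throughout round $r$, for any $\beta$. No protocol tolerates $\mathcal R_{\pi/2}$. Hence the critical angle is $\pi/2$.

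*Proof:* By Lemma 1, each new base is the mean of at most $N$ old bases. The diameter of the bases therefore never increases. In a quiet round, Lemma 2 shows that any two of these means share a point with weight at least $1/N$. The diameter is then multiplied by at most $1-1/N$.

At least $r-N+1$ of the first $r$ rounds are quiet, and probing adds at most $\rho2^{-r}$ to the diameter. This proves (6). If no bound on $N$ is known, use $\bar N=r+3$ in round $r$. The same argument applies from the first round with $\bar N\ge N$.

The negative statement is the familiar two-cluster obstruction (compare [6]). Put two agents at $0$ and two at $e_1$, on the complete graph. Rotate the frames of the two clusters through $\pi/2$ and $-\pi/2$, respectively, in the plane of $e_1,e_2$. All four agents observe $\{0,-e_2\}$. By induction, they always apply equal controls, and $D(\varepsilon_k)=1$. ∎

**Theorem 2.** Under summed sensing, let $\theta<\arcsin(1/d)$ and $u^i_k=f(w^i_k)$, with $f$ given by (4). Suppose that
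$$\kappa=\frac{\sigma^2\alpha}{4d^2}-8d\beta>0.$$
Then, for every $N$, all admissible graphs and all rotations in $\mathcal R_\theta$,
$$D(\varepsilon_k)\le4d\,e^{-\kappa(t_k-t_0)}D(\varepsilon_0).$$

*Proof:* Fix a step, omit its index, and put $\mu=\sigma/(2d)$. For $m=m_{lj}$, the slacks $s^p=H(m)-\langle m,\varepsilon^p\rangle$ lie in $[0,|m|D]$. Lemma 3 gives
$$\begin{aligned}\langle m,\varepsilon^i_{k+1}\rangle&\le H(m)-s^i+h\lambda\sum_pa^{ip}(s^i-s^p)\\&\le H(m)-h\mu\sum_{p:\,a^{ip}>0}a^{ip}s^p+2h\beta|m|D,\end{aligned}\tag{7}$$
where the second line uses $h\lambda\le1$ and the bounds on the row sums.

Fix $l\ge1$, and let $i_j$ maximize $\langle m_{lj},\varepsilon^i_{k+1}\rangle$. The agents $i_0$ and $i_l$ have a common cooperative neighbor $p$, also when they coincide. Since $m_{l0}+m_{ll}=\nu_0+\nu_l$, the two corresponding slacks of $p$ sum to
$$H(m_{l0})+H(m_{ll})-\langle\nu_0+\nu_l,\varepsilon^p\rangle\ge V_l-V_0.$$
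Summing (7) over $j$ and using Lemma 4 yields
$$\begin{aligned}V_l(\varepsilon_{k+1})&\le(1-h\mu\alpha)V_l+h\mu\alpha V_0+4dh\beta D\\&\le(1-h\mu^2\alpha+8dh\beta)V=(1-h\kappa)V.\end{aligned}$$
Take the maximum over $l$, iterate, and use $D/2\le V\le2dD$. ∎

**Theorem 3.** Under summed sensing, let $\arcsin(1/d)<\theta<\pi/2$. There exist $N$, $\alpha$, an initial state and $c>0$, depending only on $d$ and $\theta$, with the following property. For every protocol, some sequence of admissible complete graphs with positive coefficients and some rotations in $\mathcal R_\theta$ give
$$D(\varepsilon_k)\ge c\quad\text{for all }k.$$
Together with Theorem 2, this shows that the critical angle is $\arcsin(1/d)$.

*Proof:* Put $s=\sin\theta$, and apply Lemma 6 with $\delta=s^2(s-1/d)$. Take one agent for each pair $(a,g)$ with $g\in G_a$, and group the agents by $a$. Let $\Omega$ consist of the configurations
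$$x^{(a,g)}=v_a+\lambda g,\qquad\lambda\ge0,\quad v_1=0,\quad\lambda+\sum_a|v_a|=1.\tag{8}$$
This set is compact. Condition (5) is checked in two cases.

*Case I: $\lambda>0$.* The outer normals at members of group $a$ form the compact set $S_a$ associated with the translations $v_b/\lambda$. By Lemma 6, the conclusion of Lemma 5 fails for $S_a$. Its hypothesis therefore fails, which gives (5).

*Case II: $\lambda=0$.* For each $a$, some $v_b$ differs from $v_a$. The unit vector along $v_b-v_a$ has a nonpositive inner product with every outer normal at $v_a$. Thus it satisfies (5).

Let $\alpha$ be given by Lemma 7, and start from $\varepsilon^{(a,g)}_0=g$. Suppose that, before step $k$, the members of each group have equal histories. By (3), they have made equal displacements. The configuration is thus $v_a+g$ for some vectors $v_a$, which is a translate of a positive multiple of an element of $\Omega$.

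Lemma 7 supplies coefficients and rotations that keep the histories equal for one more step. By induction, each group remains a translate of $G_a$ forever. One may take $c=\operatorname{diam}G_1$. ∎

*Remark 3.* The team in Theorem 3 is chosen before the protocol. Knowing $N$, $\alpha$ and $\theta$ therefore does not help the designer. The construction can also be scaled, so the initial error may be arbitrarily small.

The law (4) is not odd, and this asymmetry is necessary. Call a protocol *odd* if reversing the signs of all its measurements reverses its control. Every linear compensator with zero initial state is odd.

**Theorem 4.** Under summed sensing, the conclusion of Theorem 3 on the persistence of the error holds for odd protocols at every $\theta\in(0,\pi/2)$.

*Proof:* Apply Lemma 6 with $\delta=s=\sin\theta$. In (8), drop the condition $v_1=0$, and add a mirror agent at $-x^{(a,g)}$ for each agent. The mirror agents form their own groups. By symmetry, it suffices to check (5) for the original groups. The case $\lambda=0$ is as before, so let $\lambda>0$.

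Both $v_a+\lambda g$ and $-v_a+\lambda g$ are occupied. Hence every outer normal at group $a$ satisfies $\langle v_a,n\rangle\ge0$. If $v_a\ne0$, take $w=-v_a/|v_a|$.

If $v_a=0$, these normals form a symmetric subset of $S_a$. If it is empty, any $w$ works. Otherwise, fix one normal $n$ and a unit vector $w\perp n$. For any other normal $n'$, the uniform distributions on $\pm n$ and on $\pm n'$ are balanced. Therefore
$$\langle w,n'\rangle^2\le1-\langle n,n'\rangle^2=\tfrac12\|nn^T-n'n'^T\|^2<s^2,$$
which proves (5).

Use Lemma 7 for the original agents. Give each mirror agent the mirrored coefficients and the same rotation, so that it receives the opposite measurement. Oddness preserves the mirror symmetry, and the induction in Theorem 3 applies. ∎

## IV. Example

Four planar agents suffice to defeat every protocol with summed sensing, using angles inside the range of [1]. Suppose that
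$$\varepsilon^{1,2}=p\pm e_1,\qquad\varepsilon^{3,4}=q\pm e_2,$$
where $p,q$ are arbitrary. Among agents 3 and 4, select one that is farthest from the horizontal line through $p$. Agents 1 and 2 give it the coefficient $0.7$, and give $0.1$ to each of their other two neighbors. Then
$$y^{1,2}=m\mp e_1,\qquad|\langle m,e_2\rangle|=0.6+0.8\,|\langle q-p,e_2\rangle|\ge0.6$$
for a common vector $m$.

The angle between $y^1$ and $y^2$ is at most $2\arctan(5/3)<2\pi/3$. Their lengths are at least $0.6$ and differ by at most $2$. Multiplying one row of coefficients by a factor in $[3/13,1]$ therefore makes the lengths equal. Rotations through less than $\pi/3$ then bring both vectors onto their bisector, so that $w^1=w^2$. Exchanging the axes gives $w^3=w^4$ in the same way.

The graph is complete and admissible with $\alpha=0.02$ and $\beta=0$. Repeating this choice at every step keeps both pairs rigid, so $D(\varepsilon_k)\ge2$ under every protocol. This includes the linear law with $h_k=1/8$, which satisfies the hypotheses of [1, Theorem 1]. That theorem, and the contraction estimate in its Lemma 6, therefore fail as stated.

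Replacing $0.1$ by a sufficiently small positive number, and reducing $\alpha$, gives the same obstruction for every $\theta>\pi/4$. By contrast, Theorem 1 achieves the formation for these four agents over the whole range $(-\pi/2,\pi/2]$ if they sense their neighbors separately.

## V. Conclusion

For deterministic anonymous agents with noise-free measurements on switching neighbor-shared graphs, the critical angle is $\pi/2$ under separate sensing and $\arcsin(1/d)$ under summed sensing. The task proposed in [1] is thus solvable, but forming the weighted sum destroys information that no amount of memory can restore. The behavior exactly at $\arcsin(1/d)$, the critical angle for a fixed team size under summed sensing, and the effect of range noise are not settled here.

## VI. Appendices

### Appendix A: Proof of Lemma 1

Let agent $i$ accept $(z,\mu)$. Since $K\ge2d(N-1)$, one agent $j$ supplies the required measurement at more than $2d$ instants. Put $(z',\mu')=(b^j-b^i,\lambda^j-\lambda^i)$. Rotations preserve length, so
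$$|z+\mu\gamma(\tau)|^2=|z'+\mu'\gamma(\tau)|^2$$
at these instants. Both sides are polynomials of degree at most $2d$, and hence are identical.

The coefficient of $\tau^{2d}$ gives $\mu^2=\mu'^2$. After the terms in $|\gamma|^2$ are canceled, the coefficients of $\tau,\dots,\tau^d$ give $\mu z=\mu'z'$. Thus $(z,\mu)=\pm(z',\mu')$.

The vector $z+\mu\gamma(\tau)$ vanishes at most once. With the minus sign, a nonzero vector and its negative would both lie in one set $\mathcal R\xi$. This contradicts pointedness. ∎

### Appendix B: Proof of Lemma 2

Call an edge *frequent* if it is present at more than $K$ instants of the round. Since $N(N-1)K<T$, there is an instant at which all edges are frequent. The graph at that instant is neighbor shared. It therefore suffices to prove that $b^j-b^i\in Z^i$ whenever $j$ is a frequent neighbor of $i$.

If $\lambda^j\ne\lambda^i$, the true pair is accepted. By Lemma 1, fewer than $\bar N$ pairs are accepted, so it is retained in step 4.

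Now let $i,j$ belong to the same class $C$, and suppose that $\ell=|b^j-b^i|>0$. Their distance is $\ell$ throughout the round. For $p\in C$ and $q\notin C$, the squared distance is a polynomial of degree exactly $2d$. It equals $\ell^2$ at no more than $2d$ instants. There are at most $N^2/4$ such pairs, and $dN^2/2\le K$. Hence there is an instant at which $i$ senses $j$ and no such pair is at distance $\ell$.

Let $\xi$ be the measurement of $j$ by $i$ at that instant. Since the round is quiet, every $p\in C$ observes $\xi$. The neighbor $p'$ producing this measurement is at distance $\ell$ from $p$. It therefore lies in $C$, and $\varepsilon^{p'}-\varepsilon^p\in\mathcal R\xi$.

The map $p\mapsto p'$ has a cycle, whose displacements sum to zero. This contradicts pointedness. Therefore $b^j-b^i=0\in Z^i$. ∎

### Appendix C: Proofs of Lemmas 3 and 4

The regular simplex has inradius $1/d$, so $\max_j\langle w,\nu_j\rangle\ge|w|/d$. Hence $\sum_j\phi_j\ge\sigma|y|$. If $\phi_j>0$, write $\langle w,\nu_j\rangle=|w|\sin\psi$ with $\theta<\psi\le\pi/2$. Then
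$$\langle y,\nu_j\rangle\ge|y|\sin(\psi-\theta)\ge|y|(\sin\psi-\sin\theta)=\phi_j+\sigma|y|.\tag{9}$$

Lemma 3 is unchanged by positive scaling of $m$. It thus suffices to treat $m=\nu_j$, and $m=\nu_0-\sigma\nu_l$ with $j=0$. In both cases,
$$|m-\nu_j|\le\sigma,\qquad\langle m,\nu_q\rangle\le-(1-\sigma)/d\quad(q\ne j).$$
If $\phi_j>0$, then (9) gives $\langle f(w),m\rangle\le2\phi_j\le2\langle y,m\rangle$. If $\phi_j=0$, then
$$\langle f(w),m\rangle\le-\frac{\sigma(1-\sigma)}d|y|\le-\frac\sigma{2d}|m||y|\le\frac\sigma{2d}\langle y,m\rangle.$$
This proves Lemma 3.

For Lemma 4, let $z=\varepsilon^p-\varepsilon^q$. The identities $\sum_j\nu_j=0$ and $\sum_j\nu_j\nu_j^T=(1+1/d)I$ give
$$V_0\ge\sum_j\langle\nu_j,z\rangle_+=\tfrac12\sum_j|\langle\nu_j,z\rangle|\ge|z|/2.$$
Next, translate an agent attaining $H(\nu_0)$ to the origin. Then $H(\nu_0)=0$, and $0\le H(m)\le|m|D$ for all $m$. It follows that $V\le2dD$ and $V_l\ge V_0+\sigma H(\nu_l)$. Some $l\ge1$ has $H(\nu_l)\ge V_0/d$. Therefore $V\ge(1+\sigma/d)V_0$, which gives the remaining inequality. ∎

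### Appendix D: Proof of Lemma 5

Put $\delta=s^2(s-1/d)$. By hypothesis, $\operatorname{conv}S$ contains the closed ball of radius $s$ about the origin. Fix a balanced distribution on $S$, and let $M$ be its moment.

For $n\in S$, choose a finitely supported distribution on $S$ with mean $-sn$. Its moment dominates $s^2nn^T$. Give it weight $1/(1+s)$, and place the remaining weight at $n$. The resulting distribution is balanced, and its moment satisfies
$$M_n\succeq\frac{s^2+s}{1+s}\,nn^T=s\,nn^T.$$

Suppose that $\|M_n-M\|<\delta$ for every $n\in S$. Then $Q=M+\delta I\succ s\,nn^T$ for every $n\in S$. Consequently, $n^TQ^{-1}n<1/s$. The hypothesis on $S$ also gives $Q\succeq s^3I$. Averaging over the fixed distribution yields
$$\frac1s>\operatorname{tr}(Q^{-1}M)=d-\delta\operatorname{tr}Q^{-1}\ge d-\frac{d\delta}{s^3}=\frac1s,$$
which is a contradiction. ∎

### Appendix E: Proof of Lemma 6

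The construction is a matrix version of the quadratic scoring rule [14]. Choose a finite $\delta/4$-net $\{A_a\}$ in the set of positive semidefinite matrices of trace one. On the unit sphere, define
$$g_a(n)=2n^TA_an-\|A_a\|^2.$$
Each $g_a$ is at least $-1$ and is $4$-Lipschitz. For a distribution with moment $M$,
$$\mathbb E[g_a]=\|M\|^2-\|M-A_a\|^2.\tag{10}$$

Put $\eta=\delta^2/16$ and $L=1+8/\eta$. For a finite symmetric set $E$ of unit vectors, let
$$G_a=\{(L+g_a(n'))n':n'\in E\},\qquad H_a(n)=\max_{g\in G_a}\langle n,g\rangle.$$
For unit vectors $n,n'$ at distance $r$, one has
$$(L+g_a(n'))\langle n',n\rangle\le L+g_a(n)+4r-(L-1)r^2/2\le L+g_a(n)+\eta.$$
The left side equals $L+g_a(n)$ at $n'=n$. By uniform continuity, a sufficiently fine $E$ therefore gives $|H_a-L-g_a|\le\eta$ on the sphere, for every $a$.

Now take a balanced distribution on $S_a$ with moment $M$, and choose $b$ with $\|M-A_b\|\le\delta/4$. On $S_a$,
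$$H_a(n)+\langle v_a,n\rangle\ge H_b(n)+\langle v_b,n\rangle.$$
Averaging removes both translations. By (10),
$$\|M-A_a\|^2\le\|M-A_b\|^2+2\eta\le3\delta^2/16.$$
Every such moment thus lies at distance less than $\delta/2$ from $A_a$, which proves the lemma. ∎

### Appendix F: Proof of Lemma 7

Fix a configuration in $\Omega$, an agent $i$, and the vector $w$ of its group. Let $y$ be the projection of $w$ onto the cone generated by the vectors $x^j-x^i$. The residual $w-y$ is orthogonal to $y$. If it is nonzero, its direction is an outer normal $n$ at $x^i$, and $|w-y|=\langle w,n\rangle$.

By (5), $|w-y|<\sin\theta$. Thus $y\ne0$ and $\angle(y,w)<\theta$. A small perturbation and a rescaling give numbers $c^{ij}>0$, for all $j\neq i$, such that
$$\tilde y^i=\sum_{j\ne i}c^{ij}(x^j-x^i)$$
is a unit vector with $\angle(\tilde y^i,w)<\theta$.

Keep these numbers and the group vectors fixed. In a neighborhood of the configuration, all the angle inequalities persist, and $1/2<|\tilde y^i|<2$. Finitely many such neighborhoods cover $\Omega$. In each of them, set
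$$a^{ij}=\zeta\,c^{ij}/|\tilde y^i|,$$
where a single $\zeta>0$ is small enough to make all row sums at most $1/2$. Since the cover is finite, the coefficients have a common lower bound $\alpha\in(0,1/2]$.

The resulting sum $y^i$ has length $\zeta$ and makes an angle less than $\theta$ with $w$. A rotation $R^i\in\mathcal R_\theta$ in a plane containing both vectors gives $(R^i)^Ty^i=\zeta w$. This value is common to the group. Translating the configuration does not change it, and scaling multiplies all measurements by the same factor. ∎
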